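# Exponential convergence of adaptive Monte Carlo for Markov chains without a parametric model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study learning algorithms for the expected total score of a transient Markov chain when no finite-dimensional model for it is available. Let $\epsilon_p$ be the error of the best uniform approximation to the importance function by $p$ terms of an arbitrary series. It is shown that asymptotically one particle history per term suffices to learn the series. If $\epsilon_p=O(e^{-\theta p})$, the error after $n$ histories is almost surely at most $e^{-\theta n+o(n)}$, with no limiting accuracy. In general, for any small $\gamma>0$, $n$ histories yield an unbiased estimate with variance $O(\epsilon_{(1-\gamma)n}^2/n)$, and no method can guarantee a mean squared error of smaller order than $\epsilon_{(1+\gamma)n}^2/n$. If all particles must descend from the source, the best rate for a geometrically convergent series is exponential only in $\sqrt n$, and its exponent is determined.

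*Keywords:* Learning algorithms; minimax rates; Monte Carlo simulation; particle transport; sequential design; zero-variance solution

*AMS 2020 Subject Classification:* Primary 65C05; Secondary 60J22, 65Y20

## 1. Introduction

This paper determines how fast a learning algorithm can converge for a Markov chain with scoring when the form of the solution is unknown. That is the usual situation in shielding, reactor and dosimetry calculations. Ordinary simulation of $n$ particle histories has variance of order $1/n$. Learning algorithms try to do better by estimating the importance function and feeding the estimate back into the simulation.

The idea goes back to Halton (1962) and, for importance sampling in transport, to Booth (1985). Kollman *et al.* (1999) proved exponential convergence on finite state spaces. Baggerly *et al.* (2000) proved it on general state spaces under two conditions: the importance function must lie exactly in a known finite-dimensional linear model, and each iteration must use a sufficiently large, unspecified number of replications. They closed by pointing to both as obstacles in practice. With a truncated series in place of an exact model, they observed exponential convergence only down to a limiting accuracy.

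Convergence down to such a floor was later proved for related control variate methods by Gobet and Maire (2005) and Kong and Spanier (2008). In all of these schemes, an iteration re-estimates all $p$ coefficients and is guaranteed to reduce the error by a fixed factor. The resulting bounds need at least of order $p\log(1/\epsilon_p)$ histories to reach the truncation error $\epsilon_p$. Even for a geometrically convergent series, they give an error no better than $\exp(-c\sqrt n)$.

Here it is shown that a different algorithm needs only $p+o(p)$ histories, for any basis and any chain with bounded mean lifetime. Exponential convergence therefore holds without a parametric model, at the rate of the series itself. More generally, the best attainable variance is $\epsilon_n^2/n$, up to constant factors and an arbitrarily small relative change in the index. For a single integral against a known measure, bounds of this form are classical (Ermakov and Zolotukhin (1960), Novak (1988); see also Migliorati and Nobile (2018)). For a chain, neither the values of the solution nor the occupation measure is available.

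The algorithm uses the fact that each collision supplies a linear equation for the coefficients, free of sampling noise. These equations can be arbitrarily ill-conditioned, and the informative ones may lie in a set that no fixed design would find. The main new step is a probabilistic maximum principle: a history started where the current fit is least certain is very likely to run into an informative equation.

Section 2 sets up the problem, and Section 3 gives the assumptions and the estimation method. The upper bounds are stated and proved in Section 4, and the lower bounds in Section 5. Section 6 treats a heterogeneous rod problem, and Section 7 discusses the scope of the results.

## 2. Notations and definitions

### 2.1. Basic definitions

Let $\langle X_t\rangle$ be a Markov chain on a measurable space $E$ with substochastic kernel $P$. The missing mass goes to a cemetery state $\Delta$, which is reached at time $\tau$. The sequence $X_0,\dots,X_{\tau-1}$ is an (analog) *history*. Functions on $E$ are measurable and vanish at $\Delta$, and $\|\cdot\|$ is the supremum norm. For a measure $\xi$, write $\xi(f)=\int f\,\mathrm d\xi$. For a non-negative definite matrix $H$, write $|v|_H=(v^THv)^{1/2}$.

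Given a score function $s$, the *importance function* is
$$\mu(x)=\mathrm E_x\sum_{t=1}^{\tau}s(X_{t-1},X_t).$$
With $h(x)=\mathrm E_x s(X_0,X_1)$, we have $\mu=\sum_{t\ge0}P^th$ and
$$(I-P)\mu=h. \tag{1}$$
We wish to estimate both the function $\mu$ and its value at a given *source* $x_0$.

### 2.2. Use of an approximate solution

A bounded approximation $\nu$ to $\mu$ can be used in two ways. The first is importance sampling from the *approximate zero-variance* (AZV) kernel, which is proportional to $P(x,\mathrm dy)[s(x,y)+\nu(y)]$. Under their process assumptions, Baggerly *et al.* (2000, Lemma 4.4) show that there is a constant $K$ such that the resulting variance is at most $K\|\nu-\mu\|^2$ from every initial state, whenever $\|\nu-\mu\|$ is small enough.

The second is to score the *residual* $R_\nu=h-(I-P)\nu$ along an analog history:
$$Y_\nu=\nu(X_0)+\sum_{t<\tau}R_\nu(X_t). \tag{2}$$
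Under Assumption 3.1 below, $\sum_tP^tR_\nu=\mu-\nu$, so $\mathrm E_xY_\nu=\mu(x)$.

### 2.3. Cost

Both methods require one-step integrals at each state of a history; in the first they normalize the AZV kernel. Accordingly, we say that a *visit* to $x$ reveals $P(x,\cdot)$ and $s(x,\cdot)$. Nothing is revealed about the kernel or score at unvisited states. Cost is counted in histories or in visits. The algorithms of Section 4 use a visit only to draw the next state and to compute $h(x)$ and the one-step integrals of the basis functions.

## 3. Statement of assumptions

### 3.1. Process assumptions

**Assumption 3.1.** *The score function is bounded, and there is a known integer $L\ge2$ such that $\mathrm E_x\tau\le L$ for all $x\in E$.*

Such an $L$ exists under the hypotheses of Baggerly *et al.* (2000), by their Lemma 3.3. Put $\rho=1-1/L$. The function $u(x)=\mathrm E_x\tau$ satisfies $1\le u\le L$ and $Pu=u-1\le\rho u$. Hence
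$$P^t(x,E)\le L\rho^t. \tag{3}$$

### 3.2. Model and estimation method

**Assumption 3.2.** *The basis functions $B_1,B_2,\dots$ are known, bounded and linearly independent.*

No relation between the basis and the chain is assumed. Let $V_p$ be the span of $B_1,\dots,B_p$, with $V_0=\{0\}$, and define
$$\epsilon_p=\min_{g\in V_p}\|\mu-g\|.$$
These numbers are not known to the algorithms.

For a given $p$, write $\boldsymbol B=(B_1,\dots,B_p)^T$ and $\boldsymbol\phi=(I-P)\boldsymbol B$. Let $S$ be a list of $N$ visited states. We fit (1) on $S$ by least squares, as in Schweitzer and Seidmann (1985). Thus $\hat\mu=\hat\beta^T\boldsymbol B$, where $\hat\beta$ attains
$$W=\min_\beta\sum_{y\in S}[h(y)-\beta^T\boldsymbol\phi(y)]^2.$$
Define
$$A=\sum_{y\in S}\boldsymbol\phi(y)\boldsymbol\phi(y)^T,\qquad \sigma=\sup_{x\in E}|\boldsymbol B(x)|_{A^{-1}},$$
with $\sigma=\infty$ if $A$ is singular. The supremum involves only the basis functions, so finding $\sigma$ takes no further visits.

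**Lemma 3.1.** *Suppose that $A$ is non-singular.*

(i) *$\|\hat\mu-\mu\|\le(1+2\sigma\sqrt N)\epsilon_p$ and $W\le4N\epsilon_p^2$.*

(ii) *Appending a state $y$ to $S$ multiplies $\det A$ by $1+|\boldsymbol\phi(y)|_{A^{-1}}^2$, does not increase $\sigma$, and increases $W$ by at least $R_{\hat\mu}(y)^2/(1+4\sigma^2)$.*

*Proof.* Let $\beta_*^T\boldsymbol B$ be a best approximation to $\mu$. By (1), $\|h-\beta_*^T\boldsymbol\phi\|\le2\epsilon_p$, which gives the bound on $W$. In $\mathbb R^N$, the vector of values of $(\hat\beta-\beta_*)^T\boldsymbol\phi$ on $S$ is an orthogonal projection of the vector of values of $h-\beta_*^T\boldsymbol\phi$. Hence $|\hat\beta-\beta_*|_A\le2\epsilon_p\sqrt N$. Part (i) now follows from the Cauchy–Schwarz bound
$$\|\beta^T\boldsymbol B\|\le\sigma|\beta|_A. \tag{4}$$

The first two claims in (ii) are standard properties of a rank-one update. The sum of squares over $S$ at $\hat\beta+d$ is $W+|d|_A^2$, so the increase in $W$ is
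$$\min_d\{|d|_A^2+[R_{\hat\mu}(y)-d^T\boldsymbol\phi(y)]^2\}=\frac{R_{\hat\mu}(y)^2}{1+|\boldsymbol\phi(y)|^2_{A^{-1}}}.$$
Finally, $|\boldsymbol\phi(y)|_{A^{-1}}\le2\sigma$ because $P$ is substochastic. ∎

## 4. Main theorems

Both algorithms are built from one operation, a *search* with tolerance $\delta\in(0,\frac12)$. Let $H=A^{-1}$ if $A$ is non-singular, and otherwise let $H$ be the orthogonal projection onto $\ker A$. Put $m=\sup_x|\boldsymbol B(x)|_H$, which is positive by Assumption 3.2. Choose $x$ with $|\boldsymbol B(x)|_H\ge(1-\delta)m$. Simulate histories from $x$ until one of them visits a state $y$ with
$$|\boldsymbol\phi(y)|_H\ge\delta m/L, \tag{5}$$
and append that one state to $S$.

The first algorithm starts with $S$ empty and performs the following steps at *levels* $p=1,2,\dots$, keeping $S$ from one level to the next.

1. While $\sigma>L(p+2)e^{\sqrt p}$, perform a search with tolerance $1/(p+2)$.
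2. Record the least squares fit $\hat\mu_p\in V_p$ and the length $N_p$ of $S$.

Let $p(n)$ be the last level completed with at most $n$ histories, and let $\hat\mu^{(n)}=\hat\mu_{p(n)}$, where $\hat\mu_0=0$.

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, there is a constant $C$, depending only on $L$, such that the following hold with probability 1. Every level is completed, $p(n)/n\to1$, and*
$$N_p\le p+C\sqrt p\log(p+1),\qquad\|\hat\mu_p-\mu\|\le Cp^{3/2}e^{\sqrt p}\epsilon_p. \tag{6}$$
*In particular, if $\epsilon_p=O(e^{-\theta p})$ with $\theta>0$, then for every $\theta'<\theta$,*
$$e^{\theta'n}\|\hat\mu^{(n)}-\mu\|\longrightarrow0\quad\text{as }n\to\infty.$$

Note that $n$ counts single histories. In the setting of Section 2.2, the AZV chain based on $\hat\mu^{(n)}$ then has variance $o(e^{-2\theta'n})$.

The factor multiplying $\epsilon_p$ in (6) is too large for slowly convergent series. The second algorithm works with a fixed $p$ and gives the right order of variance at every rate of approximation. By Kiefer and Wolfowitz (1960), a compact spanning subset of $\mathbb R^p$ carries a finitely supported probability measure whose second moment matrix $M$ satisfies $|v|_{M^{-1}}^2\le p$ on that set. Apply this to the closure of $\boldsymbol B(E)$, move the support points slightly into $\boldsymbol B(E)$, and change the basis of $V_p$. We obtain a probability measure $\omega$ on $E$ with
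$$\omega(\boldsymbol B\boldsymbol B^T)=I,\qquad|\boldsymbol B(x)|^2\le2p\quad\forall x\in E. \tag{7}$$
Using this basis, fix $\delta\in(0,\frac12)$ and integers $k,r\ge1$.

1. Starting with $S$ empty, perform $p+k$ searches with tolerance $\delta$. Call the resulting fit $\hat\mu$.
2. For $j=1,\dots,r$, simulate a history from $x_0$ and compute its score $Y_j$ from (2), with $\nu$ the current fit. Then append all its states to $S$ and refit.
3. Return $\hat\mu$ and $\bar Y=r^{-1}\sum_jY_j$.

**Theorem 4.2.** *Under Assumptions 3.1 and 3.2, the expected number of histories used by this algorithm is at most $r+(p+k)/(1-2\delta)$. Put $\Lambda=(2L/\delta)(5L/\delta)^{p/k}$. Then, with probability 1,*
$$\|\hat\mu-\mu\|\le(1+2\Lambda\sqrt{p+k})\,\epsilon_p. \tag{8}$$
*Moreover, $\mathbb E\bar Y=\mu(x_0)$ and*
$$\operatorname{var}\bar Y\le16L^2(1+4\Lambda^2)\,\frac{p+k+rL}{r^2}\,\epsilon_p^2. \tag{9}$$

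**Corollary 4.1.** *Let $0<\gamma\le\frac12$ and $n\ge5/\gamma$. With at most $n$ histories on average, one obtains an estimate $\hat\mu$ and an unbiased estimate $\bar Y$ of $\mu(x_0)$ such that*
$$\|\hat\mu-\mu\|\le C\sqrt n\,\epsilon_{\lfloor(1-\gamma)n\rfloor},\qquad\operatorname{var}\bar Y\le C\,\epsilon^2_{\lfloor(1-\gamma)n\rfloor}/n,$$
*where $C$ depends only on $\gamma$ and $L$.*

*Proof.* Take $p=\lfloor(1-\gamma)n\rfloor$, $\delta=\gamma/8$ and $k=r=\lceil\delta n\rceil$. Then $p/k\le1/\delta$, and the expected number of histories is at most $(1-4\delta)n+\frac73\le n$. ∎

Thus the variance is $o(1/n)$ whenever $\mu$ lies in the closed span of the basis. The factor $\sqrt n$ in the uniform bound is the same as in the general bound for recovering a function from its exact values (Krieg, Pozharska *et al.* (2024)).

### 4.1. Technical results on histories

The first lemma is the maximum principle on which both theorems rest.

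**Lemma 4.1.** *Conditionally on the past, each history in a search visits a state satisfying (5) with probability at least $1-2\delta$.*

*Proof.* Let $x$ be the initial state, and define
$$g(y)=\boldsymbol B(x)^TH\boldsymbol B(y)/|\boldsymbol B(x)|_H.$$
Then $g(x)\ge(1-\delta)m$. By the Cauchy–Schwarz inequality, $\|g\|\le m$ and $|(I-P)g(y)|\le|\boldsymbol\phi(y)|_H$.

Let $\tau'$ be the first time at which (5) holds or the particle is dead. The process $g(X_t)+\sum_{i<t}(I-P)g(X_i)$ is a martingale with bounded increments, and $\mathrm E_x\tau'\le L$. Optional stopping gives
$$(1-\delta)m\le\mathrm E_xg(X_{\tau'})+\mathrm E_x\sum_{t<\tau'}(I-P)g(X_t)\le m\,\mathrm P_x[\tau'<\tau]+L\cdot\frac{\delta m}L.$$
Dividing by $m$ proves the lemma. ∎

The second lemma compares the sum of a function along a history with its maximum. The argument is of a type found in Garsia (1973).

**Lemma 4.2.** *For bounded $f\ge0$ and all $x\in E$,*
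$$\mathrm E_x\Big[\sum_{t<\tau}f(X_t)\Big]^2\le4L^2\,\mathrm E_x\max_{t<\tau}f(X_t)^2.$$

*Proof.* Let $Z=\sum_tf(X_t)$, $M_t=\max_{i\le t}f(X_i)$ and $M=\sup_tM_t$. Let $\mathcal F_t$ be the natural filtration. On the event $[t<\tau]$,
$$\sum_{i\ge t}f(X_i)\le\sum_{i=t}^{\tau-1}M_i=M_t(\tau-t)+\sum_{i>t}(M_i-M_{i-1})(\tau-i)^+.$$
Since $\mathrm E_x[(\tau-i)^+\mid\mathcal F_i]\le L$, the conditional expectation of the right-hand side given $\mathcal F_t$ is at most $L\,\mathrm E_x[M\mid\mathcal F_t]$. Therefore
$$\mathrm E_xZ^2\le2\,\mathrm E_x\sum_tf(X_t)\sum_{i\ge t}f(X_i)\le2L\,\mathrm E_x[ZM].$$
By (3), $\mathrm E_xZ^2$ is finite, and the Cauchy–Schwarz inequality gives the result. ∎

The next two proofs track the growth of a determinant. This device is familiar from sequential design (Wynn (1970)) and from the construction of barycentric spanners (Awerbuch and Kleinberg (2008)). In those settings the regression vectors can be optimized directly. Here Lemma 4.1 finds them by simulation.

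### 4.2. Proof of Theorem 4.1

Put $a_p=1/[L(p+2)]$. The threshold at level $p$ is then $e^{\sqrt p}/a_p$, and (5) reads $|\boldsymbol\phi(y)|_H\ge a_pm$. Each search ends almost surely by Lemma 4.1.

On entering level $p$, the leading $(p-1)\times(p-1)$ block of $A$ is non-singular, so $\ker A$ has dimension at most one. It follows that rescaling the $B_j$ does not affect the algorithm. We may therefore assume that each $B_j$ is at distance 1 from $V_{j-1}$.

For any list $S$ of length $N$, the Gram–Schmidt formula gives
$$\det A=\prod_{j=1}^pq_j^2,\qquad q_j^2=\min_{g\in B_j+V_{j-1}}\sum_{y\in S}[(I-P)g(y)]^2.$$
Each set $B_j+V_{j-1}$ contains a function of norm 1, so
$$\det A\le(4N)^p. \tag{10}$$
Once $A$ is non-singular, Lemma 3.1(ii) shows that each search at level $p$ multiplies $\det A$ by at least $a_p^2\sigma^2>e^{2\sqrt p}$. The bound (10) grows only polynomially in $N$, so the level is completed.

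Let $n_p$ be the number of searches at level $p$, and let $D_p$ be the value of $\det A$ at its completion, with $D_0=1$. We claim that
$$D_p\ge a_p^2\,e^{2(n_p-1)\sqrt p}\,D_{p-1}. \tag{11}$$
Let $q$ be the value of $q_p$ on entering the level, and let $g$ attain it. At that moment $\det A=q^2D_{p-1}$, and $\|g\|\ge1$. If $q>0$, then (4) gives $\sigma\ge1/q$. There are three cases.

* If $n_p=0$, then $q\ge1/\sigma\ge a_pe^{-\sqrt p}$, which is (11).
* If $n_p\ge1$ and $q>0$, the first search multiplies $\det A$ by at least $a_p^2/q^2$.
* If $q=0$, the coefficient vector of $g$ spans $\ker A$. The first search finds $y$ with $|(I-P)g(y)|\ge a_p\|g\|\ge a_p$. Computing in the basis $B_1,\dots,B_{p-1},g$ shows that the new determinant is $D_{p-1}[(I-P)g(y)]^2$.

In the last two cases $\det A\ge a_p^2D_{p-1}$ after one search, and each of the other $n_p-1$ searches multiplies it by at least $e^{2\sqrt p}$. This proves (11).

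Fix $p$, and put $c=\frac12\log(4N_p/a_p^2)$. Multiplying the inequalities (11) and using (10) gives
$$U_j:=\sum_{i=1}^j(n_i-1)\sqrt i\le cj,\qquad1\le j\le p.$$
Summation by parts yields
$$N_p-p=\frac{U_p}{\sqrt p}+\sum_{j<p}U_j\Big(\frac1{\sqrt j}-\frac1{\sqrt{j+1}}\Big)\le c\sum_{j=1}^p\frac1{\sqrt j}\le\sqrt p\,\log[4N_pL^2(p+2)^2].$$
If $N_p>2p$, this inequality bounds $N_p$ by a constant depending only on $L$. Substituting back gives the first bound in (6). The second follows from Lemma 3.1(i) and the threshold on $\sigma$.

Let $F_n$ be the number of the first $n$ histories that append no state. The level tends to infinity, so by Lemma 4.1 the conditional probability of such a failure tends to zero. The strong law for bounded martingale differences gives $F_n/n\to0$. Also
$$p(n)\le N_{p(n)}\le n-F_n\le N_{p(n)+1}.$$
Together with (6), this shows that $p(n)/n\to1$. The last assertion of the theorem follows. ∎

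### 4.3. Proof of Theorem 4.2

The bound on the number of histories follows from Lemma 4.1. Put $a=\delta/L$.

After $i<p$ searches, $A$ has rank $i$, and (7) gives
$$m^2\ge\omega(\boldsymbol B^TH\boldsymbol B)=\operatorname{tr}H=p-i.$$
By (5), the next vector $\boldsymbol\phi(y)$ is at squared distance at least $a^2(p-i)$ from the span of the earlier ones. After $p$ searches, therefore,
$$\det A\ge a^{2p}p!\ge(a^2p/e)^p.$$
Let $\sigma$ now denote its value at the end of step 1. By Lemma 3.1(ii), each of the last $k$ searches multiplies $\det A$ by at least $1+a^2\sigma^2$. On the other hand, (7) gives $|\boldsymbol\phi|^2\le8p$, so at the end of step 1
$$\det A\le(p^{-1}\operatorname{tr}A)^p\le[8(p+k)]^p.$$
Comparing these bounds,
$$1+a^2\sigma^2\le\Big[\frac{8e}{a^2}\Big(1+\frac kp\Big)\Big]^{p/k}\le e\Big(\frac{8e}{a^2}\Big)^{p/k}.$$
Hence $\sigma\le\Lambda$, and (8) follows from Lemma 3.1(i).

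Turning to step 2, let $\nu_j$ be the fit used for the $j$th history $\langle X_t^{(j)}\rangle$. Let $W_{j-1}$ and $W_j$ be the values of $W$ before and after that history is appended. Since $\nu_j$ is determined before the history starts, the variables $Y_j-\mu(x_0)$ are martingale differences. They are square integrable by Lemma 3.1(i) and (3). In particular, $\bar Y$ is unbiased.

The states of a history may be appended in any order without changing $W_j$. Append first the one at which $|R_{\nu_j}|$ is largest. The bound $\sigma\le\Lambda$ persists throughout step 2, so Lemma 3.1(ii) gives
$$\max_tR_{\nu_j}(X_t^{(j)})^2\le(1+4\Lambda^2)(W_j-W_{j-1}).$$
The conditional variance of $Y_j$ is at most the conditional second moment of $\sum_t|R_{\nu_j}(X_t^{(j)})|$. By Lemma 4.2,
$$\mathbb E[Y_j-\mu(x_0)]^2\le4L^2(1+4\Lambda^2)\,\mathbb E[W_j-W_{j-1}].$$
The right-hand sides telescope when summed over $j$. The final list has expected length at most $p+k+rL$, so $\mathbb EW_r\le4(p+k+rL)\epsilon_p^2$ by Lemma 3.1(i). Dividing by $r^2$ gives (9). ∎

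## 5. Lower bounds

Fix $L$ and a sequence $b_0\ge b_1\ge\dots\ge0$. Let $\mathcal C$ be the class of all problems satisfying Assumptions 3.1 and 3.2 with $\epsilon_p\le b_p$ for every $p$.

A *procedure* is told $E$, $x_0$, the basis, $L$ and $\langle b_p\rangle$. It visits states chosen by any randomized sequential rule and returns an estimate of $\mu(x_0)$, which may be biased. It has *budget* $n$ if its expected number of visits is at most $nL$ for every problem in $\mathcal C$. A procedure using $n$ analog histories on average has budget $n$.

The examples below specify finitely many states and basis functions. To complete the basis, add countably many unreachable states that lead to $\Delta$ with no score, and use their indicators.

### 5.1. Arbitrary procedures

Let $v_n$ be the infimum, over procedures with budget $n$, of the supremum over $\mathcal C$ of the mean squared error.

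**Theorem 5.1.** *For $0<\gamma\le\frac12$ and integers $n\ge5/\gamma$,*
$$\frac{\gamma}{64}\,\frac{b^2_{\lceil(1+\gamma)n\rceil}}n\le v_n\le C(\gamma,L)\,\frac{b^2_{\lfloor(1-\gamma)n\rfloor}}n.$$
*In particular, if $b_p=e^{-\theta p}$ then $v_n=e^{-2\theta n+o(n)}$, and if $b_p=(p+1)^{-\alpha}$ then $v_n$ is of exact order $n^{-1-2\alpha}$.*

*Proof.* The upper bound is Corollary 4.1.

For the lower bound, put $J=\lceil(1+\gamma)n\rceil\le2n$. Let $E$ consist of $x_0$ and $J$ blocks of $M$ states each, where $M$ is large. From $x_0$ the particle survives with probability $\rho$ and moves to a uniformly chosen state of the blocks.

Independently in each block, choose distinct states $z_2,\dots,z_L$ uniformly at random. Every other state of the block leads to $z_2$, each $z_i$ with $i<L$ leads to $z_{i+1}$, and $z_L$ leads to $\Delta$. In block $j$ this last transition scores $\beta_j$, where the $\beta_j$ are independent and uniform on $\{0,b_J\}$. There are no other scores. The mean lifetime from any state is at most $1+\rho L=L$.

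Let $B_j$ equal 1 on block $j$, $\rho/J$ at $x_0$, and 0 elsewhere. Then $\mu=\sum_j\beta_jB_j\in V_J$ and $\|\mu\|\le b_J$. Every realization therefore belongs to $\mathcal C$.

The procedure learns $\beta_j$ only by visiting the state $z_L$ of block $j$. Call a visit *lucky* if it hits some $z_i$ that has not been disclosed as the successor of a visited state. Until this happens, the undisclosed $z_i$ are uniformly placed among the states neither visited nor disclosed. The probability of a lucky visit among the first $L-1$ visits to a block is thus at most $L^2/(M-2L)$. Without one, reaching $z_L$ takes at least $L$ visits to the block. The expected number of $\beta_j$ learned is consequently at most $n+JL^2/(M-2L)$.

Given everything revealed, the remaining $\beta_j$ are still independent and uniform. Each contributes $(\rho b_J/2J)^2$ to the conditional variance of $\mu(x_0)$. The worst-case mean squared error is at least the expectation of that conditional variance. Letting $M\to\infty$ and using $\rho\ge\frac12$,
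$$v_n\ge(J-n)\frac{\rho^2b_J^2}{4J^2}\ge\frac{\gamma b_J^2}{64n}.\qquad∎$$

### 5.2. Procedures tied to the source

The algorithms of Section 4, like that of Baggerly *et al.* (2000), start histories away from the source. This freedom turns out to be necessary for exponential convergence.

Call a procedure *tied to the source* if it first visits $x_0$ and draws each later state from a law absolutely continuous with respect to $\sum P(x,\cdot)$, the sum being over states already visited. Several states may be drawn at once, with any dependence. On a countable space, this means that it visits only possible successors of visited states. Splitting, roulette and AZV sampling from $x_0$ are all of this kind.

**Theorem 5.2.** *Let $b_p=e^{-\theta p}$ with $\theta>0$, and put $\lambda=-\log\rho$. Among procedures tied to the source with budget $n$, the minimax mean absolute error over $\mathcal C$ is*
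$$\exp\{-(1+o(1))\sqrt{2\theta\lambda Ln}\}.$$

The upper bound uses an unbiased form of the recombination step of Litterer and Lyons (2012). For finitely supported measures, the next lemma is the reduction used by Deville and Tillé (2004) and Gonoskov (2016). The passage from general measures repeats the classical decomposition of a centered law into two-point laws.

**Lemma 5.1.** *For any finite measure $\xi$ on $E$ and $p\ge0$, there is a random non-negative measure $\eta$ with at most $p+1$ atoms such that $\mathbb E\eta=\xi$, $\eta(1)=\xi(1)$, and $\eta(g)=\xi(g)$ for all $g\in V_p$.*

*Proof.* Assume $\xi\ne0$, and start with a single atom of mass $\xi(1)$ placed according to $\xi/\xi(1)$. Suppose that $\eta$ is finitely supported, unbiased, and exact on $1,B_1,\dots,B_{i-1}$. Then $d(\eta)=\eta(B_i)-\xi(B_i)$ has mean zero.

If $d(\eta)=0$, keep $\eta$. Otherwise draw $\eta'$ from the law of $\eta$, restricted to the opposite sign of $d$ and weighted by $|d|$, and replace $\eta$ by
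$$\frac{|d(\eta')|\,\eta+|d(\eta)|\,\eta'}{|d(\eta)|+|d(\eta')|}.$$
This measure is exact on $B_i$ as well. Label the pair $(\eta_+,\eta_-)$ by the sign of $d$. It has density $(|d(\eta_+)|+|d(\eta_-)|)/\mathbb Ed^+$ with respect to the product law. The two members therefore contribute $\mathbb E[\eta;d>0]$ and $\mathbb E[\eta;d<0]$ to the mean, and unbiasedness is preserved.

After $p$ such steps, suppose that more than $p+1$ atoms remain. Some non-zero change of the weights then preserves all $p+1$ integrals, and it has entries of both signs. Move along it, forwards or backwards, until a weight vanishes, choosing the direction at random so that the mean change is zero. Repeat until at most $p+1$ atoms remain. ∎

*Proof of Theorem 5.2.* For the upper bound, let $u>0$, $t_*=\lfloor u/\lambda\rfloor$ and $p_t=\lceil(u-\lambda t)/\theta\rceil$. Let $\eta_0$ be the unit mass at $x_0$, and write $\xi_t=\eta_{t-1}P$. For $1\le t\le t_*$, obtain $\eta_t$ from $\xi_t$ by Lemma 5.1 with $p=p_t$, and visit its atoms. The total number of visits is at most $u^2/(2\theta\lambda)+O(u)$.

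Put $Y=\sum_{t=0}^{t_*}\eta_t(h)$. By (1),
$$\mu(x_0)-Y=\sum_{t=1}^{t_*}(\xi_t-\eta_t)(\mu)+\xi_{t_*+1}(\mu).$$
Since $\xi_t-\eta_t$ annihilates $V_{p_t}$, the $t$th term has absolute value at most $2b_{p_t}\xi_t(1)$. The last has absolute value at most $\xi_{t_*+1}(1)$. Also $\mathbb E\xi_t(1)=P^t(x_0,E)\le Le^{-\lambda t}$ by (3). Hence
$$\mathbb E|Y-\mu(x_0)|\le2L(t_*+1)e^{-u}.$$
The budget permits $u=\sqrt{2\theta\lambda Ln}-O(1)$.

For the lower bound, put $t_j=\lfloor(u-\theta j)/\lambda\rfloor$, and let $J$ be the last $j$ with $t_j\ge1$. Choose $u=\sqrt{2\theta\lambda Ln}+O(1)$ so that $\sum_{j=1}^Jt_j\ge nL+1$. Let $E$ consist of $x_0$ and $J$ corridors, the $j$th having $t_j$ states. From $x_0$ the particle enters each corridor with probability $\rho/J$. Within a corridor it advances with probability $\rho$ and otherwise dies. At the last state it dies and scores $\beta_j$, where the $\beta_j$ are independent and uniform on $\{0,e^{-\theta j}\}$.

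Let $B_j(x)$ be the probability of reaching the end of corridor $j$ from $x$. Then $\mu=\sum_j\beta_jB_j$ and $\sum_jB_j\le1$, so $\epsilon_p\le b_p$. The mean lifetime is at most $1/(1-\rho)=L$. Every realization thus belongs to $\mathcal C$.

A procedure tied to the source needs at least $nL+1$ visits to learn all the $\beta_j$. By Markov's inequality, it misses one with probability at least $1/(nL+1)$. Changing $\beta_j$ changes $\mu(x_0)$ by $e^{-\theta j}\rho^{t_j}/J\ge e^{-u}/J$. The mean absolute error is therefore at least $e^{-u}/[2J(nL+1)]$, and $J=O(u)$. ∎

## 6. An example

We take the rod problem of Baggerly *et al.* (2000) and let the material vary along the rod. A particle moves in $[0,T]$ with unit mean free path. At a collision at $x$ it is absorbed with probability $\pi(x)\in[0,1]$, and otherwise it scatters left or right with equal probability. The goal is the probability of escape to the right.

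Let the state be the position of a particle that is about to choose its direction. Then
$$P(x,\mathrm dy)=\tfrac12e^{-|y-x|}[1-\pi(y)]\,\mathrm dy,\qquad h(x)=\tfrac12e^{-(T-x)}.$$
When $\pi=0$, the function $1+T/2+x(T-x)/2$ solves $u=1+Pu$. Absorption only shortens histories, so Assumption 3.1 holds with $L=\lceil1+T/2+T^2/8\rceil$. Differentiating (1) twice gives
$$\mu''=\pi\mu. \tag{12}$$

If $\pi$ is a positive constant, two exponentials form an exact model, and the first two searches of the second algorithm determine $\mu$. For variable $\pi$, equation (12) has no closed-form solution in general. Take $V_p$ to be the polynomials of degree less than $p$. Two cases follow from the theorems of Bernstein and Jackson (DeVore and Lorentz (1993), Chapter 7).

Suppose first that $\pi$ is analytic inside the ellipse with foci $0$ and $T$ whose semi-axes sum to $\kappa T/2$, where $\kappa>1$. By (12), so is $\mu$, and hence $\epsilon_p=O(e^{-\theta p})$ for every $\theta<\log\kappa$. Theorem 4.1 gives
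$$\|\hat\mu^{(n)}-\mu\|\le\kappa^{-n+o(n)}\quad\text{a.s.},$$
without the algorithm being told $\kappa$.

If $\pi$ is merely measurable, then $\mu'$ is Lipschitz and $\epsilon_p=O(p^{-2})$. Corollary 4.1 gives an unbiased estimate of the escape probability with variance $O(n^{-5})$.

## 7. Concluding remarks

The results remove both obstacles noted by Baggerly *et al.* (2000). Replication is unnecessary, and a growing series has no limiting accuracy. This is achieved by changing the algorithm; the number of replications that their own algorithm requires is not determined here.

Good linear approximation is also necessary for learning the whole importance function over a convex family. Fix a chain and a bounded, convex, symmetric family of functions $f$, and take the scores $s(x,\cdot)=(I-P)f(x)$, so that $\mu=f$. Each visit reveals one linear functional of $f$. By inequalities of Kunsch and of Mityagin and Henkin, quoted in Krieg, Novak and Ullrich (2024, equation (2) and Section 6.2.1), any procedure making at most $n$ visits has worst-case mean uniform error at least $d_{2n-1}/(120n^2)$. Here $d_p$ is the Kolmogorov width, the least worst-case error of a $p$-dimensional linear model for the family. Exponential convergence over the family therefore requires exponentially accurate linear models.

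For deep penetration, errors are better measured relative to a weight. Suppose that a positive function $w$ is known with $Pw\le w$ and $\sum_tP^tw\le Lw$, and that $h/w$ and each $B_j/w$ are bounded. The theorems then apply to the importance sampling kernel $P(x,\mathrm dy)w(y)/w(x)$ with score $h/w$, whose importance function is $\mu/w$.

Finally, only simulation cost has been counted. Each search also maximizes a known quadratic form in the basis functions, and the least squares work grows polynomially with $p$. The constant in Corollary 4.1 is large when $\gamma$ is small, although taking $\delta=\frac14$ and $k\ge p\log(20L)$ in Theorem 4.2 gives $\Lambda\le8eL$. The best dependence of these constants on $L$ remains open.

## References

AWERBUCH, B. AND KLEINBERG, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* **74**, 97–114.

BAGGERLY, K., COX, D. AND PICARD, R. (2000). Exponential convergence of adaptive importance sampling for Markov chains. *J. Appl. Prob.* **37**, 342–358.

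BOOTH, T. E. (1985). Exponential convergence for Monte Carlo particle transport? *Trans. Amer. Nucl. Soc.* **50**, 267–268.

DEVILLE, J.-C. AND TILLÉ, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika* **91**, 893–912.

DEVORE, R. A. AND LORENTZ, G. G. (1993). *Constructive Approximation*. Springer, Berlin.

ERMAKOV, S. M. AND ZOLOTUKHIN, V. G. (1960). Polynomial approximations and the Monte-Carlo method. *Theory Prob. Appl.* **5**, 428–431.

GARSIA, A. M. (1973). *Martingale Inequalities*. Benjamin, Reading, MA.

GOBET, E. AND MAIRE, S. (2005). Sequential control variates for functionals of Markov processes. *SIAM J. Numer. Anal.* **43**, 1256–1275.

GONOSKOV, A. (2016). An algorithm for reducing PIC ensembles with exact conservation of distribution functions and conservation laws. arXiv:1607.03755.

HALTON, J. H. (1962). Sequential Monte Carlo. *Proc. Camb. Phil. Soc.* **58**, 57–78.

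KIEFER, J. AND WOLFOWITZ, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* **12**, 363–366.

KOLLMAN, C., BAGGERLY, K., COX, D. AND PICARD, R. (1999). Adaptive importance sampling on discrete Markov chains. *Ann. Appl. Prob.* **9**, 391–412.

KONG, R. AND SPANIER, J. (2008). A new proof of geometric convergence for general transport problems based on sequential correlated sampling methods. *J. Comput. Phys.* **227**, 9762–9777.

KRIEG, D., NOVAK, E. AND ULLRICH, M. (2024). On the power of adaption and randomization. arXiv:2406.07108.

KRIEG, D., POZHARSKA, K., ULLRICH, M. AND ULLRICH, T. (2024). Sampling projections in the uniform norm. arXiv:2401.02220.

LITTERER, C. AND LYONS, T. (2012). High order recombination and an application to cubature on Wiener space. *Ann. Appl. Prob.* **22**, 1301–1327.

MIGLIORATI, G. AND NOBILE, F. (2018). Stable high-order randomized cubature formulae in arbitrary dimension. arXiv:1812.07761.

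NOVAK, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis* (Lecture Notes in Math. **1349**). Springer, Berlin.

SCHWEITZER, P. J. AND SEIDMANN, A. (1985). Generalized polynomial approximations in Markovian decision processes. *J. Math. Anal. Appl.* **110**, 568–582.

WYNN, H. P. (1970). The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.* **41**, 1655–1664.
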